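# CODE SPECTRUM AND RELIABILITY AT LOWER SIGNAL-TO-NOISE RATIOS: GAUSSIAN CHANNEL

Claude

*Autonomous unpublished manuscript*

> Burnashev determined the reliability function of the Gaussian channel on an interval of rates below the critical rate. We prove that on this whole interval a sequence of equal-energy codes whose average error probability is exponentially optimal at one signal-to-noise ratio is optimal at every lower one. In particular, it achieves capacity. This follows from a form of Burnashev's upper bound that holds at all rates and does not involve the number of codewords. Two examples show how far that form can be improved. Algebraic-geometry codes show that it cannot be lowered to Shannon's lower bound on the expurgated range, nor on an explicit initial part of the straight-line segment. For the maximal error probability of maximum likelihood decoding, it fails at every rate of Burnashev's interval below the critical rate.

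## § 1. Introduction and main results

A *code* of length $n$ is a set $\mathcal C=\{u_1,\dots,u_M\}$ of unit vectors in $\mathbb R^n$. Put $\rho_{ij}=(u_i,u_j)$. At signal-to-noise ratio (SNR) $A>0$, message $i$ is sent as $x_i=\sqrt{An}\,u_i$ and received as $y=x_i+\xi$, where $\xi$ is a standard Gaussian vector. Thus one code can be used at every SNR. Decoding is by maximum likelihood. Let $P_i(A)$ be the error probability of message $i$, and let $P_{\rm e}(A)=P_{\rm e}(\mathcal C,A)$ be its average over $i$.

For a sequence of codes with $n\to\infty$ put
$$e(A)=\liminf \frac1n\ln\frac1{P_{\rm e}(A)} .$$
The sequence has *rate at least $R$* if $\liminf n^{-1}\ln M\ge R$. The reliability function $E(R,A)$ is the supremum of $e(A)$ over such sequences. A sequence attaining it is called *optimal at $A$*.

To write the known bounds in a common form, let
$$I(\rho)=-\tfrac12\ln(1-\rho^2),\qquad G(\rho,A)=\frac{A(1-\rho)}4+I(\rho).$$
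The convex function $G(\cdot,A)$ is minimal at the root $\bar\tau=\bar\tau(A)\in(0,1)$ of $A=4\bar\tau/(1-\bar\tau^2)$. Put
$$R_0(A)=G(\bar\tau,A),\quad R_{\rm low}=I(\bar\tau),\quad R_{\rm crit}=-\tfrac12\ln(1-\bar\tau),\quad E_{\rm crit}=R_0-R_{\rm crit}. \tag{1}$$
For $R\le C(A)=\frac12\ln(1+A)$ the sphere-packing exponent is
$$E_{\rm sp}(R,A)=R+\frac A2-\Phi\Big(\sqrt{A(1-e^{-2R})}\Big),\qquad \Phi(z)=\max_{v>0}\Big\{vz+\ln v+\frac{1-v^2}2\Big\}, \tag{2}$$
and we set it to zero for $R>C(A)$. It is convex in $R$, and its tangent at $R_{\rm crit}$ is $R_0-R$ [1, 2].

Let $g(t)=(1+t)\ln(1+t)-t\ln t$ and $\tau(t)=2\sqrt{t(1+t)}/(1+2t)$. Let $\bar t_2\approx0.0612$ minimize $2g(t)+\ln(1-\tau(t))$, and put $\bar R_2=g(\bar t_2)$, $\bar\tau_2=\tau(\bar t_2)$. The Kabatiansky–Levenshtein function [3] is the increasing function $\sigma(R)$ given by
$$\sigma(g(t))=\tau(t)\quad(0<t\le\bar t_2),\qquad 1-\sigma(\bar R_2+h)=(1-\bar\tau_2)e^{-2h}\quad(h\ge0). \tag{3}$$
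It satisfies $\sigma(R)>1-e^{-2R}$ [4, Lemma 3]. For $0<R\le R_{\rm crit}(A)$ define
$$\underline E(R,A)=\min_{0\le\rho\le\sqrt{1-e^{-2R}}}G(\rho,A)-R,\qquad \overline E(R,A)=\min_{0\le\rho\le\sigma(R)}G(\rho,A)-R, \tag{4}$$
and let both equal $E_{\rm sp}(R,A)$ for $R\ge R_{\rm crit}(A)$.

Shannon [1] proved that $E\ge\underline E$. Theorems 1 and 2 of Burnashev [4], which continue [5–7], state that $E\le\overline E$. The two bounds coincide for $R\ge R_*(A)$, where $\sigma(R_*)=\bar\tau(A)$. In the notation of [4], $R_*=\overline R_1$ for $A\le A_0\approx2.288$, and $R_*=\overline R_3$ otherwise. Shannon's bound is linear on the longer interval $[R_{\rm low},R_{\rm crit}]$. It is natural to ask how far the results of [4] can be moved towards $R_{\rm low}$.

We approach this question by following one code through different SNRs. For $R\ge R_{\rm crit}$ this is easy: Shannon's comparison with a cone is a Neyman–Pearson argument, and it relates two SNRs directly (§ 2). Below $R_{\rm crit}$ the cone comparison loses exponentially, and something else is needed.

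Among earlier comparisons of this kind, Tillich and Zémor [8] relate error probabilities at two noise levels by Gaussian isoperimetry. A single-crossing property is known for the minimum mean-square error [9]. For binary codes, spectrum bounds that link minimum distance with decoding thresholds appear in [10]. We know of no earlier result that transfers optimality of the error exponent between SNRs below the critical rate.

**Theorem 1.** *Let $0<R<C(A)$. If a sequence of codes, of any cardinalities, satisfies $e(A)\ge\overline E(R,A)$, then*
$$e(a)\ge\overline E(R,a)\qquad\text{for all }0<a\le A. \tag{5}$$

**Corollary 1.** *Let $R_*(A)\le R<C(A)$. Every sequence of codes of rate at least $R$ that is optimal at $A$ is optimal at every $a<A$. In particular, its average error probability decreases exponentially whenever $C(a)>R$.*

Theorem 1 shows that $\overline E$ bounds a quantity larger than the reliability function. Define
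$$E^*(R,A)=\sup\big\{e(A):\ e(a)\le\underline E(R,a)\ \text{for some } a\le A\text{ with }C(a)\ge R\big\},$$
where the supremum is over code sequences of all cardinalities. Thus an exponent above $E^*(R,A)$ forces a code to outperform Shannon's codes of rate $R$ at all these lower SNRs. We prove in § 4 that
$$\underline E(R,A)\le E(R,A)\le E^*(R,A)\le\overline E(R,A),\qquad 0<R<C(A). \tag{6}$$

We next bound $E^*$ from below. Let $H$ be the binary entropy in nats. For $0<\alpha<1$ put
$$\kappa(\alpha)=\min\Big\{\tfrac12\ln(1+\alpha),\ \sup_q\frac1q\Big[H\big(\min\{\alpha,\tfrac12\}\big)-\frac{2\ln(\sqrt q+1)}{\sqrt q-1}\Big]\Big\}, \tag{7}$$
where $q$ runs over squares of prime powers. The function $\kappa$ is positive and lower semicontinuous. Taking $q=121$ gives $\kappa(\alpha)>0.0016$ for $\alpha\ge1/2$.

**Theorem 2.** *Let $0<\alpha<1$, $a=4\alpha/(1-\alpha^2)$ and $I(\alpha)<R<I(\alpha)+\kappa(\alpha)$. There is a sequence of codes (not claimed to have rate $R$) with*
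$$e(a)=\underline E(R,a)=R_0(a)-R,\qquad e(A)\ge G(\alpha,A)-R\quad\text{for all }A\ge a. \tag{8}$$
*Hence $E^*(R,A)\ge G(\alpha,A)-R$ for $A\ge a$.*

Here $\alpha<\sqrt{1-e^{-2R}}$. So for fixed $R$ the excess of $E^*$ over Shannon's bound grows linearly in $A$.

**Corollary 2.** *For every $A>0$,*
$$E^*(R,A)>\underline E(R,A),\qquad 0<R<R_{\rm low}(A)+\kappa(\bar\tau(A)). \tag{9}$$
*If also $R\ge R_{\rm low}(A)$, there is a sequence of codes of rate at least $R$ with $e(A)\ge\underline E(R,A)$ and $e(a)<\underline E(R,a)$ for some $a<A$. At such a rate, therefore, either Shannon's bound is not tight or the conclusion of Corollary 1 is false.*

The second limitation is sharp. It concerns the averaging over messages.

**Theorem 3.** *Let $R_*(A)\le R<C(A)$. The implication*
$$\max_iP_i(A)\le e^{-nE(R,A)+o(n)}\ \Longrightarrow\ \max_iP_i(a)\le e^{-nE(R,a)+o(n)}\ \text{ for all }a<A$$
*holds for all code sequences of rate at least $R$ if and only if $R\ge R_{\rm crit}(A)$. For $R<R_{\rm crit}(A)$ the premise is even compatible with $\max_iP_i(a)\to1$ at some $a$ with $C(a)>R$.*

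*Remark 1.* Theorem 2 is not a new lower bound on $E(R,A)$ itself. It limits those improvements of [4] that, like $\overline E$, remain bounds on $E^*$. A gap is left. For $A=4$ we have $R_{\rm crit}\approx0.481$, Corollary 1 applies from $R_*\approx0.413$, and (9) holds for $R\le0.242$.

*Remark 2.* The bound of [3] for spherical codes was improved in 2026 [11], and the exponent of Delsarte's program has been determined [12]. We do not use these results. They may allow a larger function $\sigma(R)$ in Theorem 1. Theorem 2 limits every such improvement.

In § 2 we compare two SNRs and settle the case $R\ge R_{\rm crit}$. In § 3 we relate the error probability to the code spectrum, and bound the spectrum from above. Theorems 1, 2 and 3 are proved in §§ 4, 5 and 6. A lemma on Gegenbauer polynomials is proved in the Appendix.

## § 2. Two signal-to-noise ratios and the sphere-packing exponent

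We set $P_{\rm e}=0$ for a code with fewer than two words.

**Proposition 1.** *Let $0<a<A$ and $0<r<C(A)$. Let a subcode $\mathcal C'\subset\mathcal C$ omit a fraction $\beta$ of the words. Then, uniformly over codes,*
$$P_{\rm e}(\mathcal C,a)\le P_{\rm e}(\mathcal C',a)+e^{-nE_{\rm sp}(r,a)+o(n)}\big[\beta+e^{nE_{\rm sp}(r,A)}P_{\rm e}(\mathcal C,A)\big], \tag{10}$$
$$P_i(a)\le e^{-nE_{\rm sp}(r,a)+o(n)}\big[1+e^{nE_{\rm sp}(r,A)}P_i(A)\big]. \tag{11}$$

**Proof.** The decision depends only on $\hat y=y/\|y\|$. Given $u_i$, the density of $\hat y$ with respect to the uniform law is $f_a(c_i)$, where $c_i=(\hat y,u_i)$ and $f_a$ is increasing. Integration over $\|y\|$ gives
$$n^{-1}\ln f_a(c)\to\Phi(\sqrt a\,c)-a/2$$
uniformly in $c$.

Put $c_0=\sqrt{1-e^{-2r}}$ and $\psi=\min\{f_a,f_a(c_0)\}$. The cap $c_i\ge c_0$ has measure $e^{-nr+o(n)}$. Shannon's estimate of the probability of leaving it [1] gives
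$$\int\psi(c_i)\,d\hat y\le e^{-nE_{\rm sp}(r,a)+o(n)}. \tag{12}$$
In particular $f_a(c_0)\le e^{n[r-E_{\rm sp}(r,a)]+o(n)}$, while $f_A(c_0)=e^{n[r-E_{\rm sp}(r,A)]+o(n)}$ by (2).

Since $\Phi$ is convex and increasing, $\Phi(\sqrt A\,c)-\Phi(\sqrt a\,c)$ increases for $c\ge0$. Treating $c\le c_0$ and $c>c_0$ separately, we get
$$f_a\le\psi+e^{n[E_{\rm sp}(r,A)-E_{\rm sp}(r,a)]+o(n)}f_A. \tag{13}$$
Integrating (13) over the error region of message $i$ gives (11).

For (10), note that
$$MP_{\rm e}(\mathcal C,a)=\int\Big[\sum_if_a(c_i)-\max_if_a(c_i)\Big]d\hat y .$$
Apply (13) to every term except the one with the largest $c_i$. The terms with $f_A$ give a multiple of $MP_{\rm e}(\mathcal C,A)$. For the terms with $\psi$ use
$$\sum_{\mathcal C}\psi(c_i)-\max_{\mathcal C}\psi(c_i)\le\Big[\sum_{\mathcal C'}\psi(c_i)-\max_{\mathcal C'}\psi(c_i)\Big]+\sum_{\mathcal C\setminus\mathcal C'}\psi(c_i).$$
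The bracket integrates to at most $MP_{\rm e}(\mathcal C',a)$, and (12) bounds the last sum. ▲

**Example: rates above the critical rate.** Let $R_{\rm crit}(A)\le R<C(A)$. The function $R_{\rm crit}$ is increasing, so $\overline E(R,a)=E_{\rm sp}(R,a)$ for all $a\le A$. Inequality (10) with $r=R$ and $\mathcal C'=\varnothing$ proves Theorem 1 in this case. Inequality (11) proves the "if" part of Theorem 3.

## § 3. Additive bound and code spectrum

The union bound gives $P_i(A)\le U_i(A)$, where
$$U_i(A)=\sum_{j\ne i}e^{-nA(1-\rho_{ij})/4},\qquad U(A)=\frac1M\sum_iU_i(A).$$

*Remark 3.* Proposition 3 of [4] amounts to the converse inequality $P_{\rm e}\ge e^{-o(n)}U$ for every code. Some hypothesis is needed: a code of positive rate inside a small cap has exponentially large $U$. In the "cleaning" step of [4], a deleted output takes its whole covering multiplicity with it. We therefore prove the version that we need. The two theorems of [4] are not assumed, and they follow from (6).

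**Proposition 2.** *Let $E'>E_{\rm crit}(A)$. If a sequence of codes satisfies $\max_iP_i(A)\le e^{-nE'}$, then $U(A)\le e^{o(n)}P_{\rm e}(A)$.*

The sets $X(y)$ below are those of [4]. The last step is a set analogue of Stam's inequality between entropy and Fisher information.

**Proof.** Write $d(x,y)=\|x-y\|^2$, $d_{ij}=d(x_i,x_j)$ and $\mu_{ij}=(x_i+x_j)/2$. Let $p_i$ be the output density for message $i$. The hypothesis gives $d_{ij}\ge c_1n$ for some $c_1>0$, and hence $\ln M=O(n)$.

The function $\sqrt{p_ip_j}$ is $e^{-d_{ij}/8}$ times the standard Gaussian density centred at $\mu_{ij}$. Therefore
$$MU=\sum_{i\ne j}\int\sqrt{p_ip_j}\,dy. \tag{14}$$

*Step 1: choice of a shell.* Put $\delta=n^{-1/3}$ and $\eta=n^{-1/10}$. Under the Gaussian law just mentioned, with probability at least $1/2$ both $d(y,x_i)$ and $d(y,x_j)$ lie within $\delta n$ of one integer $sn\le(A+2)n$. There are $O(n)$ values of $s$, and $O(n)$ dyadic ranges for the size of a subcode. So we can choose $s$ and $K\ge2$ such that, with
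$$X(y)=\{i:|d(y,x_i)-sn|\le\delta n\},\quad S=\{y:K\le|X(y)|<2K\},\quad p=(2\pi e^s)^{-n/2},$$
we have
$$MU\le e^{O(\delta n)}K^2p\operatorname{vol}S. \tag{15}$$
At most one member of $X(y)$ is decoded, so $MP_{\rm e}\ge e^{-\delta n}p\operatorname{vol}S$. It is thus enough to show that $K$ is bounded. Suppose that $K\to\infty$ and $s\to1+w$ along a subsequence.

*Step 2: geometry of $X(y)$.* Call a pair $(i,j)$ *typical for $y$* if $\zeta=y-\mu_{ij}$ satisfies
$$\big|\|\zeta\|^2-n\big|\le\eta n,\qquad|(\zeta,x_i)|\le\eta n,\qquad|(\zeta,x_j)|\le\eta n .$$
Atypical triples $(i,j,y)$ contribute at most $e^{-c_2\eta^2n}MU$ to (14), with $c_2>0$.

Delete from $S$ every $y$ for which more than a fraction $\eta$ of the pairs in $X(y)$ are atypical. The deleted volume $V$ satisfies
$$\eta K(K-1)\,p\,e^{-\delta n}V\le e^{-c_2\eta^2n}MU .$$
Since $\eta^2/\delta\to\infty$, (15) shows that at most half of $S$ is deleted. So (15) remains valid for the new $S$.

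A typical pair in $X(y)$ has $d_{ij}=4wn+o(n)$ and $(y,\mu_{ij})=(A-w)n+o(n)$. Let $\bar x$ be the centroid of $\{x_i:i\in X(y)\}$. Average over pairs. Uniformly in $y\in S$, and up to $o(n)$, the mean of $d(x_i,\bar x)$ is $2wn$, and
$$d(y,\bar x)=(1-w)n,\qquad\|\bar x\|^2=(A-2w)n,\qquad(y-\bar x,\bar x)=wn .$$
Hence $0\le w\le1$, and the Cauchy–Schwarz inequality gives $w^2\le(1-w)(A-2w)$. It follows that
$$w\le w_1=\frac{2\bar\tau}{1+\bar\tau}. \tag{16}$$

The mean of $d\big(y,(x_i+\bar x)/2\big)$ over $i\in X(y)$ is $(1-w/2)n+o(n)$. By Markov's inequality, at least a fraction $\eta/2$ of these indices satisfy
$$d\big(y,(x_i+\bar x)/2\big)\le(1-w/2)n+o(n). \tag{17}$$
Let $S_i$ be the set of $y\in S$ for which $i$ is such an index. Then $\sum_i\operatorname{vol}S_i\ge\frac12\eta K\operatorname{vol}S$.

*Step 3: each $S_i$ is small.* For $y\in S_i$ there is $j\ne i$ in $X(y)$, and
$$2(y-x_i,x_j-x_i)\ge d_{ij}-2\delta n\ge(1-2\delta/c_1)\,d_{ij}.$$
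So a dilation about $x_i$ by a factor $1+O(\delta)$ moves $S_i$ into the error region of message $i$. Hence $p\operatorname{vol}S_i\le e^{-nE'+o(n)}$. In other words, $\operatorname{vol}S_i$ is at most the volume of a ball of radius $(\lambda+o(1))\sqrt n$, where $\lambda=e^{w/2-E'}$.

*Step 4: expansion.* Fix $\varepsilon>0$, and let $S_i^\varepsilon$ be the $\varepsilon\sqrt n$-neighbourhood of $S_i$. The Brunn–Minkowski inequality gives
$$\operatorname{vol}S_i^\varepsilon\ge(1+\varepsilon/\lambda)^ne^{-o(n)}\operatorname{vol}S_i .$$
Let $y\in S_i$ and $\|v\|\le\varepsilon\sqrt n$. Then
$$\sqrt{p_ip_j}\,(y+v)=\sqrt{p_ip_j}\,(y)\,e^{-(v,\,y-\mu_{ij})-\|v\|^2/2}.$$
Apply Jensen's inequality over $j\in X(y)\setminus\{i\}$, and use (17) and $K\to\infty$. This gives
$$\sum_{j\ne i}\sqrt{p_ip_j}\,(y+v)\ge Kp\,\exp\Big\{-n\Big(\varepsilon\sqrt{1-w/2}+\frac{\varepsilon^2}2\Big)-o(n)\Big\}.$$
Integrate over $S_i^\varepsilon$, sum over $i$, and compare with (14) and (15). We obtain
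$$\ln(1+\varepsilon/\lambda)\le\varepsilon\sqrt{1-w/2}+\varepsilon^2/2 .$$
Letting $\varepsilon\to0$ gives $\lambda^{-2}\le1-w/2$. The function $w+\ln(1-w/2)$ increases on $[0,1]$. By (16) and (1),
$$2E'\le w+\ln(1-w/2)\le w_1+\ln(1-w_1/2)=2E_{\rm crit},$$
a contradiction. ▲

We turn to the spectrum. In [4, 5] Delsarte's inequalities supply many pairs with a large inner product. We read them in the other direction, as was done in [13] for codes with a given minimum distance. If pairs with large inner products are few, then the rest of the spectrum is no larger than that of a random code.

Let $\ell_\tau(\rho)=I(\tau)+I'(\tau)(\rho-\tau)$ be the tangent to $I$ at $\tau$, and let $\rho^+=\max\{\rho,0\}$. In Lemma 1 and Proposition 3, sums run over ordered pairs $i\ne j$.

**Lemma 1.** *Let $t>0$, $\tau=\tau(t)$ and $\varepsilon>0$. There is $\delta>0$ such that, for large $n$, any $M$ unit vectors in $\mathbb R^n$ (repetitions allowed) satisfy*
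$$\sum_{\rho_{ij}\le\tau+\delta}e^{nI(\rho_{ij}^+)}\le e^{\varepsilon n}\Big[Me^{ng(t)}+\sum_{\rho_{ij}>\tau+\delta}e^{n\ell_\tau(\rho_{ij})}\Big]. \tag{18}$$

The proof is in the Appendix.

**Proposition 3.** *Let $0<\tau\le\sigma(R)$. If a sequence of codes satisfies*
$$\frac1M\sum_{\rho_{ij}\ge\tau}e^{n\ell_\tau(\rho_{ij})}\le e^{nR+o(n)}, \tag{19}$$
*then it also satisfies*
$$\frac1M\sum_{\rho_{ij}<\tau}e^{nI(\rho_{ij}^+)}\le e^{nR+o(n)}. \tag{20}$$

**Proof.** If $\tau\le\bar\tau_2$, then $\tau=\tau(t)$ with $g(t)\le R$, and Lemma 1 applies.

For $\tau>\bar\tau_2$ we pass to subcodes on thin rings, as in [3, 4, 7]. Define $h>0$ by $1-\tau=(1-\bar\tau_2)e^{-2h}$. Then $\bar R_2+h\le R$ by (3). Put
$$\tau_1=1-e^{-2h},\qquad\rho'=\frac{\rho-\tau_1}{1-\tau_1},\qquad\omega(\rho)=\frac12\ln\frac{1+\rho'}{1+\rho}.$$
Choose a uniform unit vector $z$, and keep the words with $|(u_i,z)-\sqrt{\tau_1}|\le1/n$. Project them onto $z^\perp$ and normalize. The new inner products are $\rho'_{ij}+O(1/n)$, and $\rho=\tau$ corresponds to $\rho'=\bar\tau_2$.

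A word is kept with probability $e^{-nh+o(n)}$. A pair with inner product $\rho\ge\tau_1$ is kept with probability at most
$$\Big(1-\frac{2\tau_1}{1+\rho}\Big)^{n/2}e^{o(n)}=e^{n[\omega(\rho)-h]+o(n)},$$
because $z$ must lie in a cap centred in the direction $u_i+u_j$.

For $\tau_1\le\rho\le\tau$ this estimate is exact up to $e^{o(n)}$. Indeed, the projection $v$ of $z$ on the plane of the pair has density $\frac{n-2}{2\pi}(1-\|v\|^2)^{(n-4)/2}$. The two conditions describe a parallelogram of area at least $4/n^2$ and diameter $O(1/n)$, whose centre has $\|v\|^2=2\tau_1/(1+\rho)$.

Direct substitution gives $I(\rho')+\omega(\rho)=I(\rho)-h$. The function $\ell_{\bar\tau_2}(\rho')+\omega(\rho)$ is concave, and at $\rho=\tau$ it has the same value and derivative as $I(\rho)-h$. It is therefore at most $\ell_\tau(\rho)-h$.

Apply Lemma 1 with $t=\bar t_2$ to the projected words, average over $z$, and let $\varepsilon\to0$. By (19) we get
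$$\frac1M\sum_{\tau_1\le\rho_{ij}\le\tau}e^{nI(\rho_{ij})}\le e^{o(n)}\Big[e^{n(\bar R_2+h)}+\frac1M\sum_{\rho_{ij}>\tau}e^{n\ell_\tau(\rho_{ij})}\Big]\le e^{nR+o(n)}.$$
Now $\ell_{\tau_1}\le I$, and $\ell_{\tau_1}\le\ell_\tau$ on $[\tau,1]$. So (19) holds with $\tau_1$ in place of $\tau$. Since $1-\tau_1=(1-\tau)/(1-\bar\tau_2)$, finitely many repetitions lead to the first case. Adding the resulting bounds proves (20). ▲

## § 4. Proof of theorem 1

By § 2 we may assume that $R<R_{\rm crit}(A)$. Define $A_R<A$ by $R_{\rm crit}(A_R)=R$. It suffices to prove (5) for $A_R\le a<A$, since § 2 then carries it from $A_R$ to all smaller SNRs.

Put $\tau=\min\{\sigma(R),\bar\tau(A)\}$ and
$$E_1=\overline E(R,A)=G(\tau,A)-R>E_{\rm crit}(A).$$
Fix $0<\varepsilon<E_1-E_{\rm crit}(A)$. Let $\mathcal C'$ consist of the words with $P_i(A)\le e^{-n(E_{\rm crit}(A)+\varepsilon)}$. By Markov's inequality, the omitted fraction is
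$$\beta\le e^{-n(E_1-E_{\rm crit}(A)-\varepsilon)+o(n)}\to0. \tag{21}$$
Removing words does not increase the error probabilities of the others. So Proposition 2 applies to $\mathcal C'$, and its union sum $U'$ satisfies
$$U'(A)\le e^{-nE_1+o(n)}. \tag{22}$$

Since $I'(\tau)\le A/4$, we have $\ell_\tau(\rho)\le G(\tau,A)-A(1-\rho)/4$ for $\rho\ge\tau$. Hence (22) gives (19) for $\mathcal C'$, and Proposition 3 gives (20).

We now estimate $U'(a)$. The pairs with $\rho_{ij}\ge\tau$ contribute at most
$$e^{n(A-a)(1-\tau)/4}\,U'(A)\le e^{-n[G(\tau,a)-R]+o(n)}.$$
For the other pairs use (20) and the inequality $e^{-na(1-\rho)/4}\le e^{nI(\rho^+)}e^{-nG(\rho^+,a)}$. As $\tau\le\sigma(R)$, the two estimates give
$$P_{\rm e}(\mathcal C',a)\le U'(a)\le e^{-n\overline E(R,a)+o(n)}. \tag{23}$$

It remains to restore the omitted words. Apply (10) with $r=R_{\rm crit}(A)$. By (21) and the tangent inequality $E_{\rm sp}(r,a)\ge R_0(a)-r$, the second term of (10) has exponent at least
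$$E_{\rm sp}(r,a)+E_1-E_{\rm crit}(A)-\varepsilon\ \ge\ R_0(a)+\overline E(R,A)-R_0(A)-\varepsilon .$$
The function $\overline E(R,a)-R_0(a)$ is nondecreasing for $a\ge A_R$, because its derivative is $(\bar\tau(a)-\sigma(R))^+/4$. So this exponent is at least $\overline E(R,a)-\varepsilon$. Together with (23), letting $\varepsilon\to0$ proves (5). ▲

**Proof of (6) and Corollary 1.** The first inequality in (6) is Shannon's. A sequence of rate at least $R$ has $e(a)=0$ when $C(a)=R$, by the sphere-packing bound. This gives $E\le E^*$.

Suppose that $e(A)>\overline E(R,A)$. By continuity, $e(A)\ge\overline E(R',A)$ for some $R'<R$. For every $a\le A$ with $C(a)\ge R$, Theorem 1 gives
$$e(a)\ge\overline E(R',a)>\overline E(R,a)\ge\underline E(R,a).$$
Hence $E^*\le\overline E$.

If $R\ge R_*(A)$, then $R\ge R_*(a)$ for all $a\le A$. So $E(R,a)=\overline E(R,a)$ for all these $a$, and Corollary 1 follows from Theorem 1. ▲

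## § 5. Proof of theorem 2

We need codes in which every word has exponentially many nearest neighbours. The role of such codes in spectral arguments was pointed out by Kalai and Linial [14], and examples were constructed by Ashikhmin, Barg and Vlăduţ [15]. We repeat the counting argument of [15], and then place the code on the sphere in a suitably chosen dimension.

Put $\alpha_0=\min\{\alpha,1/2\}$. By (7) there is a square prime power $q$ with
$$q\,[R-I(\alpha)]<H(\alpha_0)-\frac{2\ln(\sqrt q+1)}{\sqrt q-1}. \tag{24}$$
There are curves over $\mathbb F_q$ with $N\to\infty$ rational points and genus $\gamma$ such that $\gamma/N\to1/(\sqrt q-1)$. By Weil's theorem, the number of divisor classes of a given degree is at most $(\sqrt q+1)^{2\gamma}$. For both facts see [16].

Let $m=\lfloor\alpha_0N\rfloor$. Among the sums of $m$ distinct rational points, at least
$$B=\binom Nm(\sqrt q+1)^{-2\gamma}$$
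lie in one divisor class. Choose a divisor $D$ in this class whose support avoids the rational points. Evaluate the Riemann–Roch space $L(D)$ at those points.

A nonzero function in $L(D)$ vanishes at no more than $m$ of the points. Each of the chosen sums is the zero set of such a function. We thus obtain a linear code of length $N$ in which distinct words agree in at most $m$ positions. Every word agrees with at least $B$ others in exactly $m$ positions.

Replace the $q$ symbols by the standard basis of $\mathbb R^q$ and normalize. This gives unit vectors $v_i\in\mathbb R^{qN}$ whose inner products are the fractions of agreeing positions. Put
$$u_i=\big(\sqrt\lambda\,v_i,\ \sqrt{1-\lambda}\big),\qquad\lambda=\frac{1-\alpha}{1-m/N}\le1 .$$
Then $\rho_{ij}\le\alpha$ for $j\ne i$, with equality for at least $B$ indices $j$. By linearity, $U_i$ does not depend on $i$.

Append zeros, so that the length becomes $n\ge n_0=qN+1$. Since $\bar\tau(a)=\alpha$, we have $R_0(a)=G(\alpha,a)$, and
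$$\Psi(n):=U(a)\,e^{n[R_0(a)-R]}=\sum_{j\ne i}\exp\Big\{-n\Big[R-I(\alpha)+\frac{a(\alpha-\rho_{ij})}4\Big]\Big\}.$$
By (24), $\Psi(n_0)\ge Be^{-n_0[R-I(\alpha)]}\ge1$ for large $N$. As $n$ grows, $\Psi(n)$ decreases to zero, and $\Psi(n+1)/\Psi(n)$ is bounded below by a positive constant. So we can choose $n\ge n_0$ such that
$$U_i(a)=e^{-n[R_0(a)-R]+O(1)}\qquad\text{for all }i. \tag{25}$$

By (7),
$$R_{\rm low}(a)=I(\alpha)<R<I(\alpha)+\tfrac12\ln(1+\alpha)=R_{\rm crit}(a).$$
Thus $\underline E(R,a)=R_0(a)-R>E_{\rm crit}(a)$. Proposition 2 and (25) give the first relation in (8).

For $A\ge a$, the inequality $\rho_{ij}\le\alpha$ gives
$$P_{\rm e}(A)\le U(A)\le U(a)\,e^{-n(A-a)(1-\alpha)/4}=e^{-n[G(\alpha,A)-R]+O(1)},$$
which is the second relation. ▲

**Proof of Corollary 2.** Put $\hat\rho=\min\{\sqrt{1-e^{-2R}},\bar\tau(A)\}$. In the range (9) we have $\underline E(R,A)=G(\hat\rho,A)-R$ and $I(\hat\rho)\le R<I(\hat\rho)+\kappa(\hat\rho)$. So Theorem 2 applies to any $\alpha$ slightly below $\hat\rho$. For such $\alpha$ we have $a<A$ and $G(\alpha,A)>G(\hat\rho,A)$. This proves (9).

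Now let $R\ge R_{\rm low}(A)$, so that $\hat\rho=\bar\tau(A)$. Choose $R'>R$ so close to $R$ that Theorem 2 still applies and
$$G(\alpha,A)-R'\ge R_0(A)-R .$$
Let $\mathcal C_0$ be the resulting code. Let $\mathcal C$ be the union of $\lceil e^{nR}/|\mathcal C_0|\rceil$ independent uniform rotations of $\mathcal C_0$.

For the inner product $\rho$ of a fixed and a uniform unit vector, Laplace's method gives
$$\mathbf E\,e^{-nA(1-\rho)/4}=e^{-nR_0(A)+o(n)}. \tag{26}$$
At most $e^{nR}$ words lie outside a given copy. Hence some choice of rotations satisfies
$$P_{\rm e}(\mathcal C,A)\le P_{\rm e}(\mathcal C_0,A)+e^{n[R-R_0(A)]+o(n)}\le e^{-n\underline E(R,A)+o(n)}.$$
On the other hand, $P_{\rm e}(\mathcal C,a)\ge P_{\rm e}(\mathcal C_0,a)$. Therefore $e(a)\le R_0(a)-R'<\underline E(R,a)$. ▲

## § 6. Proof of theorem 3

The case $R\ge R_{\rm crit}(A)$ was treated in § 2. Let $R_*(A)\le R<R_{\rm crit}(A)$, so that $E(R,A)=R_0(A)-R$. We surround one word by exponentially more neighbours than a random code would give it.

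Put $\theta=1-e^{-2R}$. Then $\theta<\bar\tau(A)$, so $G(\theta,A)>R_0(A)$. Moreover,
$$aR_0'(a)=\frac{\bar\tau(a)}{1+\bar\tau(a)}<\frac12\qquad\text{for all }a>0,$$
and integration gives $R_0(A)-R_0(A(1-\theta^2))<I(\theta)$. We can therefore choose
$$0<\Delta<\min\big\{G(\theta,A)-R_0(A),\ \ I(\theta)-R_0(A)+R_0(A(1-\theta^2))\big\}. \tag{27}$$
Put $r=R-I(\theta)+\Delta$, and note that $0<r<R$. The code consists of:

- a fixed word $u_0$;
- $\lceil e^{nr}\rceil$ words $\theta u_0+\sqrt{1-\theta^2}\,v_j$, with $v_j$ independent and uniform on the unit sphere of $u_0^\perp$;
- $\lceil e^{nR}\rceil$ independent uniform words.

By (26), the expectation of each $U_i(A)$ is at most
$$e^{o(n)}\Big[e^{n[r-A(1-\theta)/4]}+e^{n[r-R_0(A(1-\theta^2))]}+e^{n[R-R_0(A)]}\Big],$$
and by (27) this is $e^{-nE(R,A)+o(n)}$.

Delete every word whose $U_i(A)$ exceeds $n$ times this bound. With probability $1-o(1)$, the word $u_0$ survives and each of the two groups loses at most a fraction $n^{-1/2}$. The remaining code has rate $R$ and satisfies the premise of the theorem.

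Send $u_0$ at SNR $a$. Let $\zeta$ be the direction of the noise component in $u_0^\perp$. Fix
$$c>\sqrt{a(1-\theta)/(1+\theta)} .$$
Outside an event of probability $o(1)$, every word of the first group with $(\zeta,v_j)\ge c$ is more likely than $u_0$.

When $C(a)=R$ we have $a=\theta/(1-\theta)$. The square root above is then $\sqrt{\theta/(1+\theta)}$, and the value of $I$ there is
$$\tfrac12\ln(1+\theta)=R-I(\theta)<r .$$
So we may take $a<A$ with $C(a)>R$, and $c$ with $I(c)<r$.

Before the deletion, the number of $j$ with $(\zeta,v_j)\ge c$ is binomial, with mean $\nu=e^{n[r-I(c)]+o(n)}\to\infty$. By Chebyshev's inequality, for a code chosen with probability $1-o(1)$ this number is at least $\nu/2$ for all but a fraction $o(1)$ of directions $\zeta$. The deleted words account for at most $n^{-1/2}\nu$ on average over $\zeta$. Hence, for all but a fraction $o(1)$ of directions, a surviving word has $(\zeta,v_j)\ge c$. Thus $P_0(a)\to1$, whereas $E(R,a)>0$. ▲

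## APPENDIX

**Proof of Lemma 1.** Choose $t'>t$ so close to $t$ that, with $\tau'=\tau(t')$, we have $g(t')\le g(t)+\varepsilon/2$ and $\ell_{\tau'}\le\ell_\tau+\varepsilon/2$ on $[-1,1]$. Put $\delta=(\tau'-\tau)/2$ and $\lambda=(n-2)/2$.

Let $p_k$ be the orthonormal Gegenbauer polynomials for the weight $(1-\rho^2)^{\lambda-1/2}$, with positive leading coefficients. Let $s_k$ be the largest zero of $p_k$. We use degrees $k=t'n+O(1)$ and the following facts.

1. Each $p_k((u,v))$ is a positive semidefinite kernel on the sphere, and $p_k(1)^2=e^{ng(t')+o(n)}$ [3].
2. The function $z_k(\phi)=p_k(\cos\phi)\sin^\lambda\phi$ satisfies $z_k''+Qz_k=0$, where $Q=(k+\lambda)^2-\lambda(\lambda-1)/\sin^2\phi$ [17, § 4.7].
3. We have $(1-\rho^2)p_k'=-k\rho p_k+b_kp_{k-1}$ with $b_k=O(n)$ [17, § 4.7].
4. For even $k$, $p_k(0)^2$ is bounded below by a positive constant. This follows from its explicit value [17, § 4.7] and Stirling's formula.
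5. We have $\max_\phi z_k(\phi)^2\le2e(2+\sqrt2\,\lambda)/\pi$ [18, Theorem 1].

By the Christoffel–Darboux formula, $p_k(\rho)/(\rho-s_k)$ is a nonnegative combination of $p_0,\dots,p_{k-1}$. Hence the linear programming polynomial
$$f_k(\rho)=\frac{p_k(\rho)^2}{\rho-s_k}$$
is positive semidefinite, and
$$Mf_k(1)+\sum_{i\ne j}f_k(\rho_{ij})\ge0. \tag{28}$$
It is nonpositive for $\rho\le s_k$.

*Upper estimate.* The condition $Q\ge0$ means $|\cos\phi|\le\tau'+o(1)$. On each compact subinterval of $|\cos\phi|<\tau'$, the function $Q$ is of order $n^2$. Sturm's comparison theorem therefore gives $s_k\ge\tau'-o(1)$.

Let $\rho_*=\cos\phi_*$ maximize $z_k$ over $s_k<\cos\phi<1$. At this point $z_k>0$ and $z_k''\le0$, so $Q(\phi_*)\ge0$. Consequently both $s_k$ and $\rho_*$ tend to $\tau'$.

All zeros of $p_k$ are real, so $\ln p_k^2$ is concave on $(s_k,\infty)$. On $(s_k,1)$ it equals $2\lambda I(\rho)+\ln z_k^2$, and its derivative at $\rho_*$ is therefore $2\lambda I'(\rho_*)$. By fact 5,
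$$p_k(\rho)^2\le O(n)\,e^{2\lambda\ell_{\rho_*}(\rho)},\qquad\rho>s_k .$$
The function $f_k$ increases on $(s_k,\infty)$, so $f_k(\rho)\le n\,p_k(\rho+1/n)^2$ there. Thus
$$f_k(\rho)\le e^{n\ell_{\tau'}(\rho)+o(n)},\qquad s_k\le\rho\le1. \tag{29}$$

*Lower estimate.* Take $k$ even. Where $Q>0$,
$$\big(z_k^2+z_k'^2/Q\big)'=-Q'z_k'^2/Q^2 .$$
So the function in parentheses is smallest at $\phi=\pi/2$, and by fact 4 it is bounded below by a positive constant.

For $|\cos\phi|\le\tau+\delta$, the function $Q$ is of order $n^2$, and fact 3 gives $|z_k'|\le O(n)(|z_k|+|z_{k-1}|)$. Hence $z_k^2+z_{k-1}^2$ is also bounded below there. It follows that
$$-f_k(\rho)-f_{k-1}(\rho)\ge e^{nI(\rho)-O(1)},\qquad|\rho|\le\tau+\delta. \tag{30}$$

Add the inequalities (28) for $k$ and $k-1$, and use (29), (30) and fact 1. This yields
$$\sum_{|\rho_{ij}|\le\tau+\delta}e^{nI(\rho_{ij})}\le e^{o(n)}\Big[Me^{ng(t')}+\sum_{\rho_{ij}>\tau+\delta}e^{n\ell_{\tau'}(\rho_{ij})}\Big]. \tag{31}$$

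It remains to count the pairs with $\rho_{ij}<-\tau-\delta$, which have weight one in (18). Since $\sum_{i,j}\rho_{ij}\ge0$, their number is at most $1/\tau$ times the number of pairs with $\rho_{ij}>0$, the diagonal included. That number is bounded by $e^{o(n)}$ times the bracket in (31). The choice of $t'$ now gives (18). ▲
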